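# Preemptive Online Partitioning of Sequences with General Block Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A preemptive online algorithm partitions an arriving sequence into at most $p$ contiguous blocks. Each request may start a new block, and adjacent blocks may be merged, but no block is ever split. Konrad and Tonoyan showed that this model admits a constant competitive ratio when the goal is to minimize the largest block weight. We study arbitrary block costs that are monotone under inclusion, with the goal of minimizing the total cost.

We identify an inequality on five positions of the sequence, which we call *$\kappa$-snapping*. Our main result is a deterministic $O(\kappa^{20})$-competitive algorithm for every monotone $\kappa$-snapping cost. It uses no additional blocks, and its ratio is independent of $p$ and of the input length. This gives constant, though large, ratios for least-squares segmentation ($V$-optimal histograms) in any dimension, for the sum of diameters, and for every monotone subadditive cost.

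Conversely, suppose that a cost is not $\kappa$-snapping and that requests may carry a penalty for sharing a block with their predecessor. Then every randomized algorithm has ratio $\Omega(\sqrt\kappa)$, for every $p\ge3$. For problems with such penalties, snapping therefore characterizes constant competitiveness. Finally, with $(2+\varepsilon)p$ blocks, every monotone cost admits ratio $8+6/\varepsilon$ against the optimum with $p$ blocks.

## 1 Introduction

A partition of a growing data set has to be chosen before the data that determine its quality have arrived. Konrad and Tonoyan [12] asked whether online data partitioning can nevertheless have provable guarantees, and how little additional power suffices. Their test case was the problem PART of cutting a sequence of weights into $p$ blocks so as to minimize the heaviest block. They proved that irrevocable separators force a competitive ratio of $\Omega(p)$. With *preemption*, that is, the right to delete separators, they obtained ratio $2$.

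Their analysis compares the heaviest block with the largest request and the average block weight. Most partitioning problems offer no such lower bounds on the optimum. In histogram construction and change-point detection, a block is charged for the error of a fit, the errors are added up, and one misplaced separator can be arbitrarily expensive. This leads to two questions:

1. For which sequence partitioning problems is preemption enough?
2. What further resource is sufficient for the others?

**Partitioning with General Costs.** Let $f(a,b)\ge0$ be the cost of the block consisting of requests $a+1,\dots,b$. We assume that $f$ is *monotone*: enlarging a block never lowers its cost. The goal is to maintain at most $p$ blocks of small total cost. The algorithm sees each request before deciding whether it starts a new block.

**Snapping.** A preemptive algorithm may learn that it needs a separator at a position $x$ only after $x$ has disappeared into a block with endpoints $a<x<b$. It can then use $a$ or $b$ instead. For $\kappa\ge1$, we call $f$ *$\kappa$-snapping* if, for all $u<a<x<b<v$,

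$$\min\{f(u,b),\,f(a,v)\}\ \le\ \kappa\cdot\max\{f(u,x),\,f(a,b),\,f(x,v)\}. \tag{1}$$

Only one of the two replacements has to be good. This matters for least squares, where the other one can be arbitrarily bad.

**Our Results.** We first show that a violation of (1) is a real obstacle. If requests may carry penalties for not being separated from their predecessors, then one violation forces a randomized competitive ratio of $\Omega(\sqrt\kappa)$ for every $p\ge3$, even with $p/30$ additional blocks (**Theorem 1**). On the other hand, $(2+\varepsilon)p$ blocks give ratio $8+6/\varepsilon$ for every monotone cost (**Theorem 2**).

Our main result is that there is no other obstacle. For every monotone $\kappa$-snapping cost and every $p$, a deterministic algorithm that knows $\kappa$ is $O(\kappa^{20})$-competitive with only $p$ blocks (**Theorem 3**). It stores $O(p)$ intervals and numbers. The same bound holds for each $\ell_q$ norm of the block costs (**Corollary 1**).

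To our knowledge, no constant ratio with $p$ blocks was known even for least squares on real numbers. We have not optimized the constants, and for PART itself we do not improve on [12].

For problems with penalties, these results give a characterization (**Corollary 2**). Either a deterministic algorithm has a ratio independent of $p$, or no randomized algorithm has a finite ratio for any $p\ge3$.

**Techniques.** Suppose that the optimum is known to be at most $1$ and that $s$ separators are unused. A natural rule closes a block when its cost reaches about $1/s$. This rule may react late to every true change and pay $1/s$ each time, which adds up to $\log p$. A smaller threshold wastes separators. They can be recovered by snapping, but each round of snapping multiplies the cost by a constant.

We avoid both losses as follows. We run the greedy PROBE algorithm repeatedly on its own output, with geometrically increasing thresholds. The resulting hierarchy contains a constant-factor approximation of every partition, up to a small additive term, *with no more blocks* (Lemma 5). Snapping occurs only in the proof of this fact, and its losses do not compound over the levels.

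The hierarchy can be built online at the expense of one undecided separator per level. With $s$ unused separators we maintain only the $O(\log s)$ levels above a threshold of order $1/s^2$. The late reactions then cost $O(\sum_s 1/s^2)=O(1)$. We select blocks from the hierarchy by charging a price of order $1/s$ for each.

Three ingredients are borrowed. PROBE is classical and is also used in [12]. Selection by a price per block is the cost-complexity pruning of Breiman et al. [5]. We guess the optimum by restarting on the current blocks with a larger budget, as in incremental clustering [8] and in Guha's streaming algorithms [9]; see also [13].

**Further Related Work.** Offline segmentation is solved by dynamic programming [4, 11], and fast approximation schemes exist [14]. Terzi and Tsaparas [15] showed that, for piecewise constant fits, segmenting a presegmented sequence loses a constant factor. Lemma 2 is an abstract statement of this kind.

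Guha, Koudas and Shim [10] gave streaming approximation schemes for monotone costs, and Guha [9] obtained histogram algorithms whose space is independent of the input length. These algorithms keep more than $p$ candidate separators, so they do not operate in the preemptive model.

Merging with additional blocks has also been studied. For bottleneck objectives, about $2p$ blocks are used for histograms in [7] and for line simplification in [1]. Acharya et al. [2] merge offline to approximate least squares with $O(p)$ blocks. Theorem 2 is an online counterpart for sums of arbitrary monotone costs.

The continuous version of PART in [12] is the online checkpointing problem, whose optimal deterministic ratio tends to $\ln4$ [6, 3].

**Outline.** Section 2 contains definitions and basic tools. Section 3 proves the lower bound. Section 4 treats algorithms with additional blocks, and Section 5 proves the main result.

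## 2 Preliminaries

**Partitions.** We write $(a,b]$ for the interval of requests $a+1,\dots,b$, and $f(I)=f(a,b)$ for $I=(a,b]$. Costs are finite, nonnegative and monotone throughout, and empty intervals cost $0$. Inequality (1) holds trivially if two consecutive positions among $u,a,x,b,v$ coincide.

A partition $P$ has $|P|$ blocks, and $\operatorname{cost}(P)=\sum_{A\in P}f(A)$. Its *separators* are the positions between consecutive blocks. A *coarsening* of $P$ is obtained by deleting separators. We call the blocks of a reference solution *segments*.

Let $\mathrm{OPT}$ be the least cost of a partition of the current prefix into at most $p$ blocks. By monotonicity, $\mathrm{OPT}$ never decreases over time.

**Online Model.** When request $t$ arrives, the costs of the intervals ending at $t$ are revealed and the request is appended as a new block. The algorithm may then merge adjacent blocks, after which at most $p$ blocks may remain. It is *$c$-competitive* if its (expected) cost is at most $c\cdot\mathrm{OPT}$ on every input.

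A separator is thus placed just before the current request, as in Algorithm 2 of [12]. The formal model of [12] places it just after the current request. In that model our algorithms can be simulated with one more separator, kept at the end of the sequence. If $f$ is subadditive, one can instead shift every separator one position to the right, which needs no additional separator and at most doubles the cost.

**Examples.** Many standard costs are snapping.

**Lemma 1.** The following monotone costs are $\kappa$-snapping.

(a) Every subadditive cost, meaning $f(a,c)\le f(a,b)+f(b,c)$, with $\kappa=2$. Examples are the total weight, the largest coordinate of a sum of nonnegative vectors, and the number of distinct keys.

(b) The diameter of a block of points in a metric space, with $\kappa=2$.

(c) The fitting error $f(I)=\inf_c\sum_{i\in I}w_i\,d(y_i,c)^q$ of points $y_i$ with weights $w_i>0$ in a metric space, for $q\ge1$, with $\kappa=1+3^q$. In particular, least-squares fitting by constants is $10$-snapping.

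*Proof.* In (a) and (b) we have $f(u,b)\le f(u,x)+f(a,b)$. For (b), this uses that the two intervals share a request.

For (c), let $\mu$ be any number larger than the maximum in (1). By symmetry, assume that the weight $W$ of $(a,x]$ is at least that of $(x,b]$. Choose centers $c$ for $(u,x]$ and $c'$ for $(a,b]$, each with error less than $\mu$. Minkowski's inequality on $(a,x]$ gives $W^{1/q}d(c,c')\le2\mu^{1/q}$. On $(x,b]$ it then gives

$$\Big(\sum_{i\in(x,b]}w_i\,d(y_i,c)^q\Big)^{1/q}\le\mu^{1/q}+W^{1/q}d(c,c')\le3\mu^{1/q}.$$

Hence $f(u,b)\le(1+3^q)\mu$. ∎

**Snapping a Partition.** Put $K=(\kappa+1)^2\ge4$. Given partitions $P$ and $O$ of the same interval, a block of $P$ is *crossed* if a separator of $O$ lies strictly inside it.

**Lemma 2.** Let $f$ be $\kappa$-snapping. There is a coarsening $O'$ of $P$ with $|O'|\le|O|$ such that:

(a) $\operatorname{cost}(O')\le K(\operatorname{cost}(O)+X)$, where $X$ is the total cost of the crossed blocks;

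(b) if all segments of $O$ and all crossed blocks cost at most $M$, then all blocks of $O'$ cost at most $KM$.

*Proof.* If a block of $P$ has two or more separators of $O$ strictly inside, replace them by the endpoints of the block. This does not increase the number of segments. The block becomes a segment, and the old segments shrink or vanish.

Each block that is still crossed contains exactly one separator. Number these separators from left to right. We move the odd ones in a first round and the even ones in a second round. Separators moved in the same round have disjoint pairs of incident segments.

Let $x$ be such a separator, lying in the block $(a,b]$, with incident segments $(u,x]$ and $(x,v]$. Then $u\le a$ and $b\le v$. By (1), we can move $x$ to $a$ or to $b$ so that the growing segment costs at most $\kappa\max\{f(u,x),f(a,b),f(x,v)\}$. The other segment shrinks or vanishes.

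A round thus turns a total cost $T$ into at most $(\kappa+1)T+\kappa X'$, where $X'$ is the cost of the crossed blocks treated in that round. Each crossed block is treated once, which gives (a). In the situation of (b), all segments cost at most $\kappa M$ after the first round and at most $\kappa^2M$ after the second. ∎

**The Probe Algorithm.** PROBE$(\lambda)$ scans the blocks of a partition $P$ from left to right. It adds the next block to the current group if their union costs at most $\lambda$, and otherwise starts a new group. A block of cost more than $\lambda$ forms a group by itself.

**Lemma 3.** If $P$ has a coarsening into $m$ blocks, each of cost at most $\lambda$, then PROBE$(\lambda)$ creates at most $m$ groups.

*Proof.* By induction and monotonicity, the first $i$ groups cover the first $i$ blocks of the coarsening. ∎

## 3 An $\Omega(\sqrt\kappa)$ Lower Bound

A *problem* $F$ assigns a cost to every finite string of requests, monotonically with respect to substrings. It is $\kappa$-snapping if (1) holds on every input.

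In the *penalized problem* $F^+$, each request also carries a nonnegative penalty. A block pays its $F$-cost plus the penalties of all its requests except the first. A penalty can be read as the price of ignoring a boundary suggested by the data.

If $F$ is $\kappa$-snapping, then $F^+$ is $(\kappa+2)$-snapping. Indeed, every penalty paid by $(u,b]$ is paid by $(u,x]$ or by $(a,b]$, and the symmetric statement holds for $(a,v]$.

**Theorem 1.** Let $\kappa\ge1$ and $p\ge3$, and suppose that $F$ is not $\kappa$-snapping. Then every randomized preemptive algorithm for $F^+$ has competitive ratio at least $\sqrt\kappa/56$. This holds even if it may use $e\le p/30$ additional blocks.

*Proof.* There are a string $(u,v]$, positions $u<a<x<b<v$, and a number $\mu>0$ such that

$$f(u,x),\ f(a,b),\ f(x,v)\le\mu\qquad\text{and}\qquad f(u,b),\ f(a,v)>\kappa\mu .$$

Let $m=\lfloor p/3\rfloor$, so that $p\le5m$ and $e\le m/6$. A *gadget* is a copy of $(u,v]$ in which requests $a+1$ and $b+1$ have penalty $M=\sqrt\kappa\,\mu$. A *filler* is a copy of the single request $a+1$. The first request of each gadget and each filler has penalty $m\kappa\mu\ge M$. All other penalties are zero.

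Input $\sigma_1$ consists of $m$ gadgets and $p-3m$ fillers. Input $\sigma_2$ is $\sigma_1$ followed by $m$ more fillers. Separate all gadgets and fillers from each other, and cut each gadget at $a$ and $b$ in $\sigma_1$, and at $x$ in $\sigma_2$. This uses $p$ blocks in both cases, so

$$\mathrm{OPT}(\sigma_1)\le p\mu\le5m\mu,\qquad \mathrm{OPT}(\sigma_2)\le p\mu+2mM\le7m\sqrt\kappa\,\mu .$$

Let $z$ be the number of gadgets in which the algorithm holds a separator strictly between $a$ and $b$ after $\sigma_1$. There are $p-1$ penalized positions inside $\sigma_1$, and the algorithm misses at least $z-e$ of them. Its cost on $\sigma_1$ is therefore at least $M(z-m/6)$.

Its cost on $\sigma_2$ is at least $\kappa\mu(5m/12-z)$. This is clear if it pays a penalty $m\kappa\mu$. Otherwise, the gadgets occupy at most $2m+e$ blocks, so at least $(m-e)/2\ge5m/12$ of them occupy at most two blocks each. All but at most $z$ of these have no separator strictly between $a$ and $b$, and so have a block containing $(u,b]$ or $(a,v]$.

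If $\mathbb E z\ge7m/24$, the expected cost on $\sigma_1$ is at least $mM/8$, and the ratio is at least $\sqrt\kappa/40$. Otherwise, the expected cost on $\sigma_2$ is at least $m\kappa\mu/8$, and the ratio is at least $\sqrt\kappa/56$. ∎

**Remark.** Some problems are hard without penalties. Consider least-squares fitting by *lines*, with $p=3$ and the equally spaced values $0,1,0,H,H+1,H$ for large $H$. The only solution of cost zero consists of three pairs. After a seventh value $H^2$, the optimum is $O(1)$, while every merge available to the algorithm costs $\Omega(H^2)$.

## 4 Partitioning with Additional Blocks

This section does not assume snapping. Its algorithm is also a subroutine of the main algorithm.

Given a price $\pi\ge0$, a run $A_1,\dots,A_m$ of $m\ge2$ consecutive blocks is *mergeable* if

$$f(A_1\cup\dots\cup A_m)\le\tfrac12\sum_{i=1}^m f(A_i)+(m-1)\pi .$$

After appending a request, algorithm MERGE repeatedly merges an inclusion-minimal mergeable run until none is left. The price may increase over time.

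**Lemma 4.** Suppose that no run is mergeable at the current price $\pi$. Let $O$ be a partition of the current prefix into $k$ segments of total cost $D$. Then MERGE has cost at most $8D+6k\pi$. If $\pi>0$, it has at most $2k-1+D/\pi$ blocks.

*Proof.* Suppose that $m\ge1$ consecutive blocks lie inside a segment $S$ and do not form a mergeable run at a price $\pi'$. Then

$$\tfrac12\sum_i f(A_i)+(m-1)\pi'\le f(S). \tag{2}$$

So the current blocks inside $S$ cost at most $2f(S)$, and for $\pi>0$ there are at most $1+f(S)/\pi$ of them. At most $k-1$ blocks are crossed. This proves the bound on the number of blocks.

For a separator $x$ of $O$ with incident segments $S,S'$, put $g(x)=f(S)+f(S')+2\pi$. Let $\Psi(A)$ be the sum of $g(x)$ over the separators strictly inside $A$. We prove by induction over time that every crossed block $A$ satisfies $f(A)\le3\Psi(A)$.

Let $A$ be created from a minimal run at a price $\pi'\le\pi$. Then $f(A)$ is at most the sum of $\frac12f(A_i)+\pi'$ over that run.

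- The blocks of the run inside a segment $S$ form a proper subrun. By minimality and (2), they contribute at most $f(S)+\pi$. Summing over the segments that meet $A$ gives at most $\Psi(A)$.
- A crossed block $A_i$ of the run contributes at most $\frac32\Psi(A_i)+\pi\le2\Psi(A_i)$. These contributions sum to at most $2\Psi(A)$.

This completes the induction. The crossed blocks therefore cost at most $3\sum_xg(x)\le6(D+k\pi)$, and the others cost at most $2D$. ∎

**Theorem 2.** For every monotone cost and every $\varepsilon>0$, there is a deterministic preemptive algorithm that uses at most $(2+\varepsilon)p$ blocks and has cost at most $(8+6/\varepsilon)\,\mathrm{OPT}$.

*Proof.* Run MERGE, starting with $\pi=0$. Whenever it ends with too many blocks, raise $\pi$ to the least value at which some run is mergeable, and continue merging.

Just before such a raise, no run is mergeable at any price $\pi'>0$ below the new price. The count in Lemma 4 uses only this fact, so $(2+\varepsilon)p<2p-1+\mathrm{OPT}/\pi'$. Hence $\pi\le\mathrm{OPT}/(\varepsilon p)$ at all times, and the cost bound follows from Lemma 4. ∎

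## 5 Partitioning without Additional Blocks

From now on $f$ is $\kappa$-snapping. In Sections 5.1–5.3 we design an algorithm that works as long as $\mathrm{OPT}\le1$. Section 5.4 removes this assumption.

### 5.1 A Hierarchy That Approximates Every Partition

Put $\lambda_j=K^j$, and let $j_0$ be the largest integer with $\lambda_{j_0+1}\le1/p$. Let $P_{j_0}$ be any partition of a prefix. We call its blocks *chunks*. For $j=j_0+1,\dots,3$, let $P_j$ be the output of PROBE$(\lambda_j)$ on $P_{j-1}$.

Any two blocks of this hierarchy are nested or disjoint. Every block of $P_j$ is a chunk or costs at most $\lambda_j$.

**Lemma 5.** Let $O$ be a coarsening of $P_{j_0}$ into $k\le p$ segments, each of cost at most $K^2$. Then the prefix can be partitioned into at most $k$ blocks of the hierarchy with total cost at most $6K^2\operatorname{cost}(O)+6$.

*Proof.* For a segment $S$, let $\ell(S)$ be the least $j>j_0$ with $f(S)\le\lambda_{j-1}$. Then $\ell(S)\le3$ and

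$$\lambda_{\ell(S)}\le K^2f(S)+1/p. \tag{3}$$

Call $S$ *$j$-heavy* if $\ell(S)>j$, and *$j$-light* otherwise. Let $h_j$ be the number of $j$-heavy segments, so $h_{j_0}=k$ and $h_3=0$.

*Claim. The union of $m$ consecutive $j$-light segments contains at most $m$ blocks of $P_j$.*

The blocks of $P_j$ in this union form an interval $I$. Restrict $O$ and $P_{j-1}$ to $I$. There are at most $m$ restricted segments, each of cost at most $\lambda_{j-1}$. A crossed block of $P_{j-1}$ is not a chunk, so it also costs at most $\lambda_{j-1}$. By Lemma 2(b), the restriction of $P_{j-1}$ has a coarsening into at most $m$ blocks of cost at most $\lambda_j$ each. Since PROBE$(\lambda_j)$ starts a group at the left end of $I$, the claim follows from Lemma 3.

For each segment $S$, *mark* the blocks of $P_{\ell(S)}$ that meet $S$. By the claim, at most one of them lies inside $S$, so there are at most three. Each costs at most $\lambda_{\ell(S)}$, because a chunk that meets $S$ lies inside $S$. The marked blocks cover the prefix.

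Let $\mathcal A_j$ be the partition formed by the maximal intervals among the marked blocks and the blocks of $P_j$. At most $3h_j$ of its members are marked for $j$-heavy segments. Every other member is a block of $P_j$. It meets no $j$-heavy segment, since otherwise it would lie in a block marked for that segment. Applying the claim to the maximal runs of $j$-light segments gives

$$|\mathcal A_j|\le3h_j+(k-h_j)=k+2h_j. \tag{4}$$

Start with $\mathcal A_{j_0}$, which consists of marked blocks. For $j=j_0+1,\dots,3$, transform $\mathcal A_{j-1}$ into $\mathcal A_j$, creating one block of $P_j$ at a time. Stop as soon as at most $k$ blocks remain. By (4), this happens no later than at $\mathcal A_3$.

A step at level $j$ reduces the number of blocks and adds at most $\lambda_j$ to the cost. By (4), there are at most $2h_{j-1}$ such steps. As $K\ge4$, the final cost is at most

$$3\sum_S\lambda_{\ell(S)}+2\sum_{j>j_0}h_{j-1}\lambda_j=\sum_S\Big(3\lambda_{\ell(S)}+2\sum_{j_0<j\le\ell(S)}\lambda_j\Big)\le6\sum_S\lambda_{\ell(S)}.$$

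The lemma follows from (3). ∎

### 5.2 Building and Pruning the Hierarchy Online

Suppose that the chunks $X_1,X_2,\dots$ arrive one at a time, and that $X_i$ comes with a number $\theta_i$ such that $f(X_i\cup X_{i+1})>\theta_i$. Each level $j\in\{j_0+1,\dots,3\}$ has a *register* $R_j$, initially empty, which holds the current group of PROBE$(\lambda_j)$. We use three operations.

- **Close level $j$.** If $R_j$ is nonempty, offer it to level $j+1$ and empty the register. A block offered to level $4$ is not processed further.
- **Offer $Y$ to level $j$.** If $R_j\ne\emptyset$ and $f(R_j\cup Y)\le\lambda_j$, replace $R_j$ by $R_j\cup Y$. Otherwise, close level $j$, set $R_j=Y$, and close level $j$ again if $f(Y)>\lambda_j$.
- **Insert $(X_i,\theta_i)$.** Offer $X_i$ to level $j_0+1$. Then close, in increasing order, all levels $j$ with $\lambda_j\le\theta_i$.

These operations grow a binary forest of intervals, which we call *nodes*. The leaves are the chunks. Each replacement of $R_j$ by $R_j\cup Y$ creates a node with children $R_j$ and $Y$. Every internal node costs at most $K^3$, and the descendants of a node never change. After an insertion, every nonempty register $R_j$ is a node of cost at most $\lambda_j$.

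Put $C=14K^3$.

**Lemma 6.** Suppose that $d$ registers are nonempty after an insertion, and that the chunks inserted so far have a coarsening into $k\le p$ segments of total cost at most $2K$. Then their union can be partitioned into at most $k+d$ nodes of total cost at most $C$.

*Proof.* We first check that no group is closed that PROBE would have extended. A block of cost more than $\lambda_j$ is alone in its group. A nonempty register that is closed because $\lambda_j\le\theta_i$ ends with $X_i$, since the lower registers are empty by then. The next block offered to it would begin with $X_{i+1}$ and would be rejected.

Consequently, closing all levels now in increasing order would produce exactly the hierarchy of Section 5.1. Each block of that hierarchy is therefore an existing node or a union of current registers.

Since $2K\le K^2$, Lemma 5 gives a partition into at most $k$ such blocks, of cost at most $12K^3+6$. Split each union of registers into its registers. This adds at most $d$ blocks and at most $\sum_{j\le3}\lambda_j\le\frac43K^3$ to the cost. The total is at most $14K^3$. ∎

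The algorithm maintains a partition $Q$ of the inserted chunks into nodes. Each new chunk enters $Q$ as a block. At a price $\pi$, the *value* of a family of intervals is the sum of $f(A)+\pi$ over its members.

A node is *improving* if it is a union of at least two blocks of $Q$ and has smaller value than these blocks together. A *pruning step* merges the blocks in an inclusion-minimal improving node.

**Lemma 7.** Suppose that the price never decreases and that all merges in $Q$ are pruning steps. If no node is improving, then $Q$ has minimum value among all partitions into nodes.

*Proof.* Call a node *good* if its value is at most that of each of its partitions into nodes. Leaves are good, and a good node stays good when the price increases.

Assume that all blocks of $Q$ are good. Let $V$ be a node that is a union of blocks of $Q$, and suppose that neither $V$ nor any descendant is improving. We show by induction on $V$ that $Q$ induces a minimum-value partition of $V$. If $V\in Q$, this holds because $V$ is good. Otherwise, the partition $\{V\}$ is no better, because $V$ is not improving. Every other partition consists of partitions of the two children, to which induction applies.

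Applied to the children of a minimal improving node, this shows that the node is good. Hence all blocks of $Q$ are good at all times. Applied to the roots, it proves the lemma. ∎

### 5.3 An Algorithm for a Known Budget

The blocks of Algorithm 1 are those of $Q$ together with one *open chunk* $X$. The variable $s$ records the smallest value of $p-|Q|$ left after any request.

**Algorithm 1** (budget $1$). Initialize $Q=\emptyset$ and $s=p$. If $p\le9$, use the tight ending from the start. Otherwise, let $X$ consist of the first request, and process each later request $t$ as follows.

1. Put $\theta=1/(4s)^2$ and $\pi=C/s$.
2. If $f(X\cup\{t\})\le\theta$, add $t$ to $X$ and wait for the next request.
3. Insert $(X,\theta)$ into the forest and append $X$ to $Q$.
4. While $|Q|>p-9s$ and some node is improving at price $\pi$, perform a pruning step.
5. If $|Q|\le p-9s$, switch to the roomy ending.
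6. Put $s=\min\{s,\,p-|Q|\}$. If $s\le9$, switch to the tight ending. Otherwise, put $X=\{t\}$.

An ending processes request $t$ and all later requests.

- **Roomy ending.** Keep $Q$ unchanged and run MERGE with the fixed price $1/s$ on the remaining requests.
- **Tight ending.** Put $\mu=11KC$. Simulate PROBE$(\mu)$ on the blocks of $Q$ followed by the remaining requests, without merging its groups. If a request joins the current group, merge it into the last block. Otherwise, keep it as a new block, and if there are now $p+1$ blocks, merge two adjacent blocks of the same group if possible.

**Lemma 8.** After every prefix with $\mathrm{OPT}\le1$, Algorithm 1 has at most $p$ blocks, of total cost at most $\Gamma=12000K^4$.

*Proof.* Fix such a prefix $(0,n]$ and an optimal partition $O$ of it. For $a<n$, let $k(a)$ and $r(a)$ be the numbers of segments that meet $(0,a]$ and $(a,n]$, respectively. Then $k(a)+r(a)\le p+1$.

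Every request costs at most $1$. A chunk with at least two requests costs at most its threshold $\theta$. So every chunk costs at most $1$.

We show that whenever a chunk or the tight ending starts at position $a$,

$$|Q|\le p-s,\qquad r(a)\le4s,\qquad \operatorname{cost}(Q)\le11C. \tag{5}$$

This holds initially. Suppose that it has held so far, and consider an execution of Steps 3–6 in which the inserted chunks cover $(0,a]$ and the roomy ending is not entered. Let $s\ge10$ denote the value before Step 6. The requirement on thresholds in Section 5.2 holds by Step 2.

*The chunks admit a cheap partition.* Consider a chunk that is crossed by $O$ and starts at position $b$. It has at least two requests, so by (5) it costs at most $1/r(b)^2$. Moreover, $r(b)\ge2$, and different crossed chunks have different values of $r(b)$. The crossed chunks therefore cost less than $\sum_{i\ge2}i^{-2}<1$ in total. Apply Lemma 2(a) to the restriction of $O$ to $(0,a]$. It gives a coarsening of the chunks into at most $k(a)$ segments of total cost at most $2K$.

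*Few registers are in use.* After Step 3, a nonempty register $R_j$ satisfies $1/(4s)^2<K^j\le K^3$. As $K\ge4$ and $s\ge10$, there are at most $6+\log_2s\le s$ such registers.

*The invariant is restored.* Step 4 ended with no improving node, and the price never decreases. Lemmas 6 and 7, together with $C=\pi s$, give

$$\operatorname{cost}(Q)+\pi|Q|\le C+\pi\big(k(a)+s\big)=\pi\big(k(a)+2s\big). \tag{6}$$

Since $|Q|>p-9s$ and $k(a)\le p$, we get $\operatorname{cost}(Q)\le11\pi s=11C$. The first inequality of (5) is enforced by Step 6.

If Step 6 leaves $s$ unchanged, the second inequality persists because $r$ is nonincreasing. Otherwise $p-|Q|=s-1$, since $|Q|$ has grown by at most one. By (6) we have $k(a)\ge|Q|-2s$, and so

$$r(a)\le p+1-|Q|+2s=3s\le4(s-1).$$

This proves (5). We now distinguish three cases for the state after request $n$.

**Case 1: No ending has started.** By (5), there are $|Q|+1\le p$ blocks, of total cost at most $11C+1$.

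**Case 2: Roomy ending.** Consider the last execution of Step 4. At its start, $|Q|\le p$ and $\operatorname{cost}(Q)\le11C+1$. A pruning step that reduces $|Q|$ by $i$ adds at most $\pi i$ to the cost. All steps before the last one reduce $|Q|$ by less than $9s$ in total, and so add at most $9C$. The last step adds at most $K^3$. The frozen partition therefore costs at most $21C$ and has at most $p-9s$ blocks.

On the remaining requests, $O$ has at most $4s$ segments, of total cost at most $1$. By Lemma 4, MERGE uses at most $8s-1+s<9s$ blocks, of total cost at most $32$.

**Case 3: Tight ending.** By (5), every block of $Q$ costs at most $11C$, and at most $36$ segments meet the remaining requests. By Lemmas 2(b) and 3, PROBE$(\mu)$ creates at most $p$ groups, and each costs at most $\mu$. Every block of the algorithm lies inside a group. So whenever there are $p+1$ blocks, two adjacent ones share a group and are merged.

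A group that starts at one of the remaining requests extends at least to the end of that request's segment. Hence at most $36$ groups start during the ending. Each causes one new block and at most one further merge, and the last block of $Q$ may also be extended. At most $73$ final blocks are therefore not blocks of $Q$. The cost is at most $11C+73\mu\le814KC$.

In all three cases, the cost is at most $\Gamma$. ∎

### 5.4 Removing the Budget

**Theorem 3.** For every $\kappa\ge1$ and every $p\ge1$, there is a deterministic preemptive algorithm that uses at most $p$ blocks and is $4K^2\Gamma^2=O(\kappa^{20})$-competitive for all monotone $\kappa$-snapping costs. It stores $O(p)$ intervals and numbers, and evaluates $f$ only on unions of its current blocks and the new request.

*Proof.* A *run with budget $B$* is Algorithm 1 applied to $f/B$ on a coarsened input. This input begins with the blocks held when the run is started, each treated as one request, and continues with the unprocessed requests. Coarsening preserves monotonicity and (1).

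The run *fails* if it has more than $p$ blocks or cost more than $\Gamma B$ after some request. By Lemma 8, this happens only if the optimum of the coarsened input exceeds $B$.

We begin with PROBE$(0)$ and keep its groups as long as there are at most $p$ of them and all have cost zero. At the first request where this is impossible, $\mathrm{OPT}>0$ by Lemma 3. Let $B_0$ be the optimum of the coarsened input consisting of the previous blocks and this request. By Lemma 2(a), $0<B_0\le K\cdot\mathrm{OPT}$. We start a run with budget $B_0$.

Each request is first processed in simulation. If the current run, with budget $B$, does not fail, we adopt its partition. Otherwise, we return to the blocks held before this request and start a run with budget $2K\Gamma B$. By Lemma 8, each request causes only finitely many restarts. The adopted partition is a coarsening of the previous blocks and the new request, so the algorithm is preemptive.

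The blocks handed to a run with budget $B$ have total cost at most $B/(2K)$. Indeed, either they cost zero, or they were adopted from a run with budget at most $B/(2K\Gamma)$. By Lemma 2(a), the optimum of the coarsened input is at most $K\cdot\mathrm{OPT}+B/2$. So a failure implies $B<2K\cdot\mathrm{OPT}$.

Every budget is therefore at most $4K^2\Gamma\cdot\mathrm{OPT}$, and the cost is always at most $4K^2\Gamma^2\cdot\mathrm{OPT}$. Since $\Gamma=O(K^4)$ and $K=O(\kappa^2)$, the ratio is $O(\kappa^{20})$.

Finally, nodes strictly inside blocks of $Q$ are never used again and can be discarded. This leaves $O(p)$ nodes and $O(1+\log p)$ registers. The endings and the copy kept for a restart use $O(p)$ further intervals. All intervals whose costs are evaluated are unions of current blocks and the new request. ∎

For least squares in $\mathbb R^d$, the weight, weighted sum and weighted sum of squared norms of each block determine all required costs. The algorithm then stores $O(pd)$ numbers.

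**Corollary 1.** For every monotone $\kappa$-snapping cost and each $q\in[1,\infty]$, there is a deterministic preemptive algorithm with $p$ blocks that is $O(\kappa^{20})$-competitive for the $\ell_q$ norm of the block costs. The implied constant is absolute.

*Proof.* For finite $q$, the cost $f^q$ is $\kappa^q$-snapping. Apply Theorem 3 and take $q$th roots. For the $\ell_\infty$ norm, use $q=\max\{1,\log_2p\}$, which loses a factor of at most $p^{1/q}\le2$. ∎

**Corollary 2.** For every monotone problem $F$, the following are equivalent.

1. $F$ is $\kappa$-snapping for some finite $\kappa$.
2. There is a constant $c$ such that, for every $p$, the penalized problem $F^+$ has a deterministic $c$-competitive preemptive algorithm with $p$ blocks.
3. For some $p\ge3$, the problem $F^+$ has a randomized preemptive algorithm with $p$ blocks and a finite competitive ratio.

*Proof.* If $F$ is $\kappa$-snapping, then $F^+$ is $(\kappa+2)$-snapping, so Theorem 3 shows that 1 implies 2. Statement 2 implies 3. If 1 fails, then Theorem 1 applies for every $\kappa$, so 3 fails. ∎

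Our bounds on the ratio range from $\Omega(\sqrt\kappa)$ to $O(\kappa^{20})$. We leave open the correct exponent, and whether least squares admits a small constant ratio with $p$ blocks.
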